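\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ell}{\mathcal{E}}
\newcommand{\onevec}{\mathbf{1}}
\newcommand{\rbp}{r_{\mathrm{BP}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Prescribed subgraphs and ranks in the Max-Cut SDP]
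{Prescribed subgraphs and optimal ranks in the Max-Cut semidefinite relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Every graph on $n-Cn^{7/8}\log^6n$ vertices is an induced subgraph of an unweighted $n$-vertex graph whose Max-Cut semidefinite relaxation has a unique optimum attaining the Barvinok--Pataki rank bound. More generally, if $\binom{r+1}2\le n$, then $O(n^{1/2}r^{3/4}\log^6n)$ added vertices suffice to extend any prescribed optimum of rank at most $r$, up to a fixed inverse polynomial error, to a unique optimum of rank exactly $r$ on $n$ vertices. When the optimum is prescribed and $r\ge\log^2n$, this number of added vertices is best possible up to logarithmic factors. It follows from the construction that each admissible rank is realized by $2^{(1-o(1))\binom n2}$ graphs.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

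An optimal solution of the Max-Cut semidefinite relaxation places the $n$ vertices of a graph on a sphere, and about $\sqrt{2n}$ dimensions are always enough. What must a graph look like if it needs all of them? We show that it can look like almost anything: all but a vanishing fraction of its vertices may induce a graph chosen in advance.

Graphs in this paper are simple and unweighted. For a graph $G$ on $[n]$, the Goemans--Williamson relaxation \cite{GW95} is
\[
 \max\Bigl\{\tfrac12\sum_{ij\in E(G)}(1-X_{ij}):X\in\Ell_n\Bigr\},\qquad
 \Ell_n=\{X\in\R^{n\times n}:X\succeq0,\ \diag X=\onevec\}.
\]
We call its maximizers the \emph{optima} of $G$, and write $\rho(G)$ for the least rank of an optimum. Barvinok \cite{Bar95} and Pataki \cite{Pat98} give
\begin{equation}\label{eq:bp}
 \rho(G)\le\rbp(n):=\max\Bigl\{r:\tbinom{r+1}2\le n\Bigr\}.
\end{equation}

Bhardwaj and Narayanan \cite{BN26} proved that each $r\le\rbp(n)$ is the rank of the unique optimum of some connected graph on $n$ vertices. For $r\ge4$ their example is the Kneser graph $K(r+1,2)$ with leaves attached, and its large rank comes from symmetry. There are reasons to expect equality in \eqref{eq:bp} to need special structure. A unique optimum of rank $r$ is an extreme point, so $\binom{r+1}2$ of the diagonal equations must be independent on its range \cite{GPW90,LT94}. At $r=\rbp(n)$ this leaves at most $r$ vertices to spare, and none when $n$ is a triangular number. Random objectives also fall well short of the bound: Esfandiari and Hajiaghayi \cite{EH26} show that Gaussian objectives give rank of order $n^{2/5}$, the exponent conjectured in \cite{BN26} for dense random graphs.

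Our main result strengthens the realization theorem of \cite{BN26} for large $n$. Along with the rank, one may prescribe almost all of the graph and, to high accuracy, almost all of the optimum.

\begin{theorem}\label{thm:main}
For every $a\ge1$ there is a constant $C$ with the following property. Let $n\ge2$ and $1\le r\le\rbp(n)$. Let $H$ be a graph on $[m]$, where
\[
 1\le m\le n-Cn^{1/2}r^{3/4}\log^6n,
\]
and let $X^0$ be an optimum of $H$ of rank at most $r$. Then there is a connected graph $G$ on $[n]$ that induces $H$ on $[m]$ and has a unique optimum $X$, with
\[
 \rank X=r,\qquad |X_{ij}-X^0_{ij}|\le n^{-a}\quad(i,j\in[m]).
\]
\end{theorem}

By \eqref{eq:bp}, a suitable $X^0$ always exists when $r=\rbp(n)$.

\begin{corollary}\label{cor:any}
There is an absolute constant $C$ such that every graph on at most $n-Cn^{7/8}\log^6n$ vertices is an induced subgraph of a connected $n$-vertex graph with a unique optimum of rank $\rbp(n)$.
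\end{corollary}

Thus any graph, whether bipartite, complete or random, can be made to attain \eqref{eq:bp} by rewiring $o(n)$ of its vertices. In particular, attaining the bound places no restriction on limiting subgraph densities. The theorem also shows that examples of each rank are plentiful.

\begin{corollary}\label{cor:count}
For large $n$ and every $1\le r\le\rbp(n)$, the number of connected graphs on $[n]$ with a unique optimum of rank $r$ is at least
\[
 2^{\binom n2-O(n^{3/2}r^{3/4}\log^6n)}=2^{(1-o(1))\binom n2}.
\]
\end{corollary}

Every correlation matrix is an optimum of the edgeless graph. In that case Theorem~\ref{thm:main} says that $o(m)$ added vertices can force any extreme point of $\Ell_m$, up to a small error. This case already shows that the exponents $1/2$ and $3/4$ are the right ones, even if uniqueness and rank are ignored and a much larger error is allowed.

\begin{theorem}\label{thm:lower}
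There is an absolute constant $c>0$ such that, for large $m$ and $\log^2m\le r\le2\sqrt m$, some $X^0\in\Ell_m$ of rank $r$ has the following property. Let $G$ be a graph on $[m+k]$ with no isolated vertex, in which $[m]$ is an independent set. If some optimum $X$ of $G$ satisfies $|X_{ij}-X^0_{ij}|\le1/r$ for all $i,j\in[m]$, then
\[
 k\ge c\,m^{1/2}\Bigl(\frac r{\log m}\Bigr)^{3/4}.
\]
\end{theorem}

At the largest rank, the worst-case cost of prescribing both the subgraph and its optimum is therefore $n^{7/8+o(1)}$ vertices. When only the subgraph is prescribed, as in Corollary~\ref{cor:any}, our lower bound is just $\rbp(n)-1$ (Remark~\ref{rem:bipartite}).

Earlier constructions for this relaxation rest on exact identities. Besides \cite{BN26}, Hong, Lee and Wei \cite{HLW21} follow optimal ranks through graph operations such as vertex sums. Bhardwaj, Chen and Narayanan \cite{BCN26} embed prescribed dual certificates by replicating vertices, and remove integer weights by a bipartite replacement. Their graphs have $\rho=1$. Copying a vector repeats a diagonal equation, so replication cannot be afforded at the top of the range in \eqref{eq:bp}.

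We work instead with certificates that hold only approximately. A tiny perturbation of the vectors of $H$ makes their diagonal equations independent. The system is then badly conditioned, so the dual certificate must be accurate to a large negative power of $n$, although its off-diagonal entries are zeros and ones. We obtain this accuracy from triples of new vertices whose vector sums act as binary digits. Many triples may share a sum while their members still give independent equations, which is what allows the bound \eqref{eq:bp} to be met exactly. The digits are selected by unbiased rounding with fixed row and column sums, a standard device \cite{GKPS06}.

Section~\ref{sec:cert} shows that an approximate certificate suffices, and Section~\ref{sec:round} develops the rounding. We choose the vectors in Section~\ref{sec:vectors} and the edges in Section~\ref{sec:graph}, where Theorem~\ref{thm:main} and its corollaries are proved. Section~\ref{sec:lower} proves the lower bound.

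\section{Approximate certificates}\label{sec:cert}

We write $\|\cdot\|$ for the Euclidean and operator norms, $J$ for an all-ones matrix, and $\lambda_1\le\lambda_2\le\cdots$ for eigenvalues. Logarithms without a base are natural. A \emph{slack} of a graph with adjacency matrix $A$ is any matrix $S=A+\Diag(y)$. For every slack, the optima are the minimizers of $\langle S,X\rangle$ on $\Ell_n$. By duality there is an \emph{optimal slack} $S\succeq0$, which satisfies $SX=0$ for every optimum $X$.

The first lemma is a quantitative form of the stability of nondegenerate, strictly complementary solutions; see \cite{AHO97} for these notions.

\begin{lemma}[Approximate certificate]\label{lem:cert}
Let $S$ be a slack of a graph $G$ on $n\ge10$ vertices, let $V\in\R^{n\times r}$ with $r<n$ have unit rows $v_i^\top$, and let $0<\delta\le1/n$. Suppose that
\begin{enumerate}[label=\textup{(\roman*)}]
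\item $\|S\|\le\delta^{-1}$ and $\|SV\|\le\delta^{16}$;
\item $\lambda_{r+1}(S)\ge\delta$;
\item $\max_i|v_i^\top Qv_i|\ge\delta\|Q\|_F$ for every $Q\in\Sym(\R^r)$.
\end{enumerate}
Then $G$ has a unique optimum $X$. It has rank $r$, and $\|X-VV^\top\|_F\le\delta^3$.
\end{lemma}

\begin{proof}
Taking $Q$ of rank one in (iii) gives $V^\top V\succeq\delta I$. Let $\Pi$ be the orthogonal projector onto $\range V$, and put $\Pi'=I-\Pi$ and $S'=\Pi'S\Pi'$. Then $\|S\Pi\|\le\delta^{15}$, so $\|S-S'\|\le2\delta^{15}$ and $\lambda_{r+1}(S')\ge\delta/2$. As $S'$ vanishes on the $r$-dimensional space $\range V$, we get $S'\succeq\frac\delta2\Pi'$.

Let $X$ be any optimum. From $\langle S,X\rangle\le\langle S,VV^\top\rangle$ we obtain $\langle S',X\rangle\le4n\delta^{15}$, and so $\tr(\Pi'X)\le8\delta^{13}$. Consequently
\[
 \|X-\Pi X\Pi\|_F\le2\|\Pi'X\|_F\le2\sqrt{n\tr(\Pi'X)}\le6\delta^6.
\]
Write $\Pi X\Pi=V(I+Q)V^\top$. The diagonal equations give $|v_i^\top Qv_i|\le6\delta^6$, so $\|Q\|_F\le6\delta^5$ by (iii). Hence $\|X-VV^\top\|_F\le6\delta^6+6n\delta^5\le\delta^3$, and in particular $\rank X\ge r$.

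Write an optimal slack as $S+\Diag(d)$. Since it annihilates $X$,
\[
 |d_i|=|(SX)_{ii}|\le\delta^2+\delta^{15}<\delta.
\]
By (ii) its kernel has dimension at most $r$. Thus every optimum has rank exactly $r$ and has this kernel as its range. If there were two optima, the line through them would leave the compact set $\Ell_n$ at an optimum of smaller rank.
\end{proof}

Condition (iii) can be arranged by moving the vectors slightly. We use the maximal determinant argument familiar from Auerbach's lemma.

\begin{lemma}[Perturbing to independence]\label{lem:perturb}
Let $\mathcal K\subseteq\Sym(\R^r)$ be a subspace of dimension $d$, let $v^0_1,\ldots,v^0_d\in\R^r$ be unit vectors, and let $0<\tau\le1$. There are unit vectors $v_i$ with $\|v_i-v_i^0\|\le\tau$ such that
\[
 \|Q\|\le13d\,\tau^{-2}\max_i|v_i^\top Qv_i|\qquad(Q\in\mathcal K).
\]
\end{lemma}

\begin{proof}
Let $\mathcal C_i$ be the set of unit vectors within distance $\tau$ of $v_i^0$. For a unit vector $z$, the vectors $v_i^0\pm\frac\tau2z$ have length at most $3/2$, and their normalizations lie in $\mathcal C_i$. Taking a second difference of the quadratic form gives
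\begin{equation}\label{eq:cap}
 \|Q\|\le13\tau^{-2}\max_{v\in\mathcal C_i}|v^\top Qv|.
\end{equation}
In particular no nonzero form vanishes on $\mathcal C_i$. We can therefore choose $v_i\in\mathcal C_i$ successively so that the map $Q\mapsto(v_i^\top Qv_i)_{i\le d}$ is invertible on $\mathcal K$. Among all choices, maximize the absolute value of its determinant. Let $Q_j\in\mathcal K$ be mapped to the $j$-th standard basis vector. Replacing $v_j$ by $v$ multiplies the determinant by $v^\top Q_jv$, so $|v^\top Q_jv|\le1$ on $\mathcal C_j$. Now apply \eqref{eq:cap} to each term of $Q=\sum_j(v_j^\top Qv_j)Q_j$.
\end{proof}

\section{Rounding}\label{sec:round}

We need to round real matrices without bias while almost preserving their action on one vector, from both sides. The vector is a list of binary digits, each repeated many times.

Fix integers $t\ge30$ and $h\ge1$, and put $M=t(h+1)$ and $\eps=2^{-h}$. Partition $[M]$ into \emph{groups} $I_0,\ldots,I_h$ of size $t$. Let $w\in\R^M$ equal $-1$ on $I_0$ and $2^{-j}$ on $I_j$ for $j\ge1$. Then
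\begin{equation}\label{eq:w}
 \onevec^\top w=-t\eps,\qquad\|w\|^2\ge t.
\end{equation}

\begin{lemma}\label{lem:round}
For every $\bar E\in[\frac14,\frac34]^{M\times M}$ there is a random matrix $E\in\{0,1\}^{M\times M}$ with mean $\bar E$ that always satisfies
\[
 \|(E-\bar E)w\|_\infty\le2\eps,\qquad\|(E-\bar E)^\top w\|_\infty\le2\eps.
\]
\end{lemma}

\begin{proof}
We use two consequences of the integrality of flow polytopes. The entries of a vector with integer sum can be rounded up or down at random, preserving their means and their sum. Likewise, a matrix with integer row and column sums can be rounded so as to preserve its mean and all these sums.

Let $f_j=\onevec_{I_j}/t$, and put
\[
 p_0=f_0+2f_1,\qquad p_j=f_j-2f_{j+1}\quad(0<j<h),\qquad p_h=f_h.
\]
Then $p_j^\top w=0$ for $j<h$, and $p_h^\top w=\eps$. In each coordinate, $\sum_j|p_j|\le3/t$. Let $q_0,\ldots,q_h$ be the vectors that are constant on groups and satisfy $q_i^\top p_j=1$ for $i=j$ and $q_i^\top p_j=0$ otherwise. The change from $(f_j)$ to $(p_j)$ is unimodular, so the $q_j$ generate the same lattice as the indicators $\onevec_{I_j}$.

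First round each number $q_i^\top\bar Eq_j$ to a neighbouring integer, with a centred error $\alpha_{ij}$, and set
\[
 E_1=\bar E+\sum_{i,j}\alpha_{ij}p_ip_j^\top.
\]
All the numbers $q_i^\top E_1q_j$ are integers. Hence $E_1q_j$ and $E_1^\top q_j$ have integer sums on every group. Round these vectors to integer vectors with the same group sums, with conditionally centred errors $\xi_j,\xi'_j\in[-1,1]^M$, and set
\[
 E_2=E_1+\sum_j\bigl(\xi_jp_j^\top+p_j\xi_j'^{\top}\bigr).
\]
The errors are orthogonal to every vector that is constant on groups. Therefore $E_2q_j=E_1q_j+\xi_j$ and $E_2^\top q_j=E_1^\top q_j+\xi_j'$ are integer vectors. It follows that each block $I_i\times I_j$ of $E_2$ has integer row and column sums. Entries have moved by at most $9/t^2+6/t<1/4$, so they remain in $[0,1]$.

Finally round each block, keeping its row and column sums, to obtain $E$. This does not change the products with $w$, and no step has changed the mean. We have $(E-\bar E)w=\eps(\sum_i\alpha_{ih}p_i+\xi_h)$, which gives the first bound. The second is symmetric.
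\end{proof}

Taking one row of $E$ and using \eqref{eq:w} gives a way to encode a real number.

\begin{corollary}\label{cor:code}
If $|\zeta|\le t/4$, there is a random vector $\beta(\zeta)\in\{0,1\}^M$ with mean $\frac12\onevec+\zeta w/\|w\|^2$ such that both $\beta(\zeta)^\top w$ and $(\beta(\zeta)-\frac12\onevec)^\top w$ are always within $t\eps$ of $\zeta$.
\end{corollary}

Independent roundings have a small combined error in operator norm.

\begin{lemma}\label{lem:noise}
Let $Z$ have at most $k$ rows and columns and entries in $[-1,1]$. Suppose that its rows and columns are partitioned into sets of size at most $M$, and that the resulting blocks are independent and centred. Then $\|Z\|\le CM\sqrt k$ with probability at least $1-e^{-k}$, where $C$ is absolute.
\end{lemma}

\begin{proof}
For unit vectors $x,y$, the quantity $x^\top Zy$ is a sum of independent centred terms whose squared bounds add up to at most $M^2$. Apply Hoeffding's inequality and take a union bound over two $\frac14$-nets, each of size at most $9^k$.
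\end{proof}

\section{The vectors}\label{sec:vectors}

In this section and the next, $a$, $H$ and $X^0$ are as in Theorem~\ref{thm:main}, and $r\ge2$ unless stated otherwise. By increasing the constant in the theorem we may assume that $n$ is large. Constants may depend on $a$, but all estimates are uniform in $r$, $H$ and $X^0$. Put
\begin{gather*}
 \ell=\log n,\qquad\tau=n^{-a-5},\qquad\delta=\tau^2n^{-3},\\
 t=\lceil\ell^3\rceil,\qquad h=\lceil17\log_2(1/\delta)\rceil,\qquad
 L=\lceil n^{1/2}r^{-1/4}\ell^2\rceil,\qquad k=3MrL,
\end{gather*}
with $M$, $\eps$ and $w$ as in Section~\ref{sec:round}. Then $\eps\le\delta^{17}$. Since $r\le\sqrt{2n}$,
\begin{equation}\label{eq:sizes}
 M=O(\ell^4),\quad n^{3/8}\le L\le n^{2/3},\quad\frac n{L^2}\le\frac{\sqrt r}{\ell^4},\quad
 k=O(n^{1/2}r^{3/4}\ell^6)=o(n).
\end{equation}
Write $X^0=V^0(V^0)^\top$, where $V^0$ has unit rows $v_i^0\in\R^r$. After adding isolated vertices to $H$, with arbitrary unit vectors, we may assume that $m=n-4k$.

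The $4k$ new vertices form four \emph{classes}, numbered $0,1,2,3$. Each class consists of $rL$ \emph{bundles}, and each bundle consists of $M$ \emph{triples} of vertices. We orient the pairs of classes as follows:
\[
 0\to1,\quad0\to2,\quad0\to3,\qquad1\to2,\quad2\to3,\quad3\to1.
\]
Class $0$ will hold the vectors of $H$ in place, and class $s'$ will do the same for class $s$ when $s\to s'$.

Each bundle $b$ receives a unit \emph{direction} $u_b\in\R^r$, in such a way that the directions of a class form $L$ orthonormal bases. Class $0$ uses $L$ copies of a single uniformly random basis. Each other class uses $L$ uniformly random bases. All these bases are independent.

The $\mu$-th triple of bundle $b$ receives three unit vectors with sum $w_\mu u_b$. For $r\ge3$ they are
\begin{equation}\label{eq:triple}
 \tfrac13w_\mu u_b+\sqrt{1-w_\mu^2/9}\;z_j\qquad(j=1,2,3),
\end{equation}
where $z_1,z_2,z_3\in u_b^\perp$ are unit vectors with sum zero, moved by a uniformly random orthogonal map of $u_b^\perp$, independently for each triple. For $r=2$ we take $u_b$ and two unit vectors with sum $(w_\mu-1)u_b$. Let $v_i$ be the vector of a new vertex $i$, and let $V_s\in\R^{k\times r}$ list the vectors of class $s$.

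\begin{lemma}\label{lem:vectors}
With probability tending to one, the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\|V_s\|^2=O(ML)$ for every class $s$.
\item $|u_b^\top v_i^0|\le\ell/\sqrt r$ for $i\in[m]$ and $b$ in class $0$. If $s\to s'$, then $|u_b^\top v_i|\le\ell/\sqrt r$ for $i$ in class $s$ and $b$ in class $s'$.
\item If $s\to s'$, then $|u_b^\top V_s^\top V_su_{b'}|=O(ML\ell/\sqrt r)$ for distinct bundles $b,b'$ of class $s'$.
\item If $r^2\ge n$, then each of the $4k$ matrices $v_iv_i^\top$ is at Frobenius distance at least $1/2$ from the span of the others.
\end{enumerate}
\end{lemma}

\begin{proof}
For $r=2$, part (a) follows from $\|V_s\|^2\le k$. Otherwise condition on the directions. Each triple contributes to $V_s^\top V_s$ an independent positive semidefinite matrix of norm at most $3$, with mean at most $u_bu_b^\top+\frac3{r-1}I$. The total mean is at most $7ML\cdot I$. The matrix Chernoff inequality \cite[Theorem 1.1]{Tro12} gives (a), with failure probability at most $re^{-cML}$.

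We next use concentration on the sphere \cite[Theorem 5.1.4]{Ver18}: a $1$-Lipschitz function of a uniform unit vector in $\R^d$ deviates from its mean by more than $\eta$ with probability at most $2e^{-cd\eta^2}$. In (b), $u_b$ is uniform and independent of the other vector. In (c), given $V_s$ and $u_b$, the vector $u_{b'}$ is uniform on the unit sphere of $\R^r$ or of $u_b^\perp$, because $s'\ne0$. Each inequality in (b) and, given (a), in (c) thus fails with probability at most $2e^{-c\ell^2}$. A union bound proves both parts.

For (d), fix a triple in a bundle $b$, and condition on the directions and on all other triples. Let $\mathcal T\subseteq\Sym(\R^r)$ be the space of traceless symmetric operators on $u_b^\perp$. Let $\mathcal L\subseteq\mathcal T$ be spanned by the orthogonal projections to $\mathcal T$ of the matrices $v_iv_i^\top$ from the other triples. By \eqref{eq:triple}, the three matrices of our triple project to $(1-w_\mu^2/9)Z_j$, where
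\[
 Z_j=z_jz_j^\top-\frac{I-u_bu_b^\top}{r-1}.
\]
The orthogonal group of $u_b^\perp$ acts irreducibly on $\mathcal T$, so $Z_j$ has scalar covariance. Its projection to $\mathcal L$ therefore has mean squared norm at most $4k/(\binom r2-1)=o(1)$. The norm of this projection is a $2$-Lipschitz function of $z_j$, so it is at most $1/10$ except with probability $2e^{-cr}$. The Gram matrix of $Z_1,Z_2,Z_3$ is $\frac34I+(\frac14-\frac1{r-1})J\succeq\frac34I$. Hence each distance in (d) belonging to this triple is at least
\[
 \frac89\Bigl(\frac{\sqrt3}2-\frac{\sqrt3}{10}\Bigr)>\frac12.
\]
Since $r\ge\sqrt n$, we may take a union bound over the triples.
\end{proof}

Fix vectors with these properties. The vertices of $H$ supply the remaining diagonal equations.

\begin{lemma}\label{lem:span}
There are unit vectors $v_i$, $i\in[m]$, with $\|v_i-v_i^0\|\le\tau$, such that $v_1,\ldots,v_n$ satisfy condition \textup{(iii)} of Lemma~\ref{lem:cert}.
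\end{lemma}

\begin{proof}
If $r^2<n$, let $\mathcal K=\Sym(\R^r)$, whose dimension is at most $(n+\sqrt n)/2\le m$. If $r^2\ge n$, let $\mathcal K$ be the orthogonal complement of the matrices $v_iv_i^\top$ of the new vertices. By Lemma~\ref{lem:vectors}(d),
\[
 \dim\mathcal K=\tbinom{r+1}2-4k\le n-4k=m.
\]
In either case, apply Lemma~\ref{lem:perturb} to $\dim\mathcal K$ vertices of $H$ and leave the other vectors unchanged.

Write a symmetric matrix as $Q=Q'+Q''$ with $Q'\in\mathcal K$ and $Q''\perp\mathcal K$, and put $\sigma=\max_{i\in[n]}|v_i^\top Qv_i|$. In the first case $Q''=0$. In the second, (d) says that the basis of $\mathcal K^\perp$ dual to the new matrices $v_iv_i^\top$ has Frobenius norms at most $2$, so $\|Q''\|_F\le2n\sigma$. Thus $|v_i^\top Q'v_i|\le3n\sigma$ on $H$, and
\[
 \|Q\|_F\le39\sqrt r\,n^2\tau^{-2}\sigma+2n\sigma\le\sigma/\delta.\qedhere
\]
\end{proof}

\section{The graph}\label{sec:graph}

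Let $V\in\R^{n\times r}$ list all the vectors, and let $V_H$ list those of $H$. For $x\in\R^n$, write $x_H$ and $x_s$ for its restrictions to $H$ and to class $s$. Let $N$ be the zero-one matrix that sums the coordinates of a class over each triple, and put $\hat x_s=Nx_s$. Thus $\|N\|=\sqrt3$. The matrix $W_s=NV_s$ has rows $w_\mu u_b^\top$, and $W_s^\top W_s=L\|w\|^2I$. Define
\begin{equation}\label{eq:phi}
 \Phi_s=\frac{W_s^\top}{L\|w\|^2},\qquad\text{so that}\qquad\Phi_sW_s=I,\quad\|\Phi_s\|\le(Lt)^{-1/2}.
\end{equation}

We write $P\approx P'$ if each row of $P-P'$ has length at most $n\eps$. A matrix indexed by the triples of one class splits into $M\times M$ blocks according to the bundles. Call such a matrix \emph{tame} if it is symmetric, its diagonal blocks have norm $O(L/\ell^2)$, and all its other entries are $O(1/\ell)$.

The slack will be a sum of squares of linear forms that nearly vanish on $\range V$, plus an error. We choose the forms so that their cross terms already have zero-one coefficients. What remains inside each class is tame, and Lemma~\ref{lem:round} turns it into edges.

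\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $r=1$, then $X^0=xx^\top$ for a sign vector $x$. Extend $x$ to $[n]$, giving two of the new vertices opposite signs. Join these two, and join every other vertex to the one whose sign differs from its own. The added edges form a spanning tree, and $xx^\top$ maximizes the objective of $H$ and of each tree edge simultaneously. Every optimum must do the same, so it equals $xx^\top$.

Now let $r\ge2$, and put
\[
 \gamma=\tfrac18\sqrt r\,\ell^2,\qquad g=L\sqrt r.
\]
By \eqref{eq:sizes},
\begin{equation}\label{eq:small}
 M\sqrt k=O(g\ell^6/\sqrt L)=o(g/\ell^2).
\end{equation}
Each random choice below succeeds with probability tending to one, and we fix a successful outcome before going on.

\smallskip
\noindent\emph{1. Edges from $H$ to class $0$.}
Let $S_H$ be an optimal slack of $H$. Then $S_HV^0=0$. This bounds the diagonal entries of $S_H$ by $n$, so $\|S_H\|\le2n$. Let $f_i^\top$ be the rows of $-(\gamma I+S_H)V_H$. Since $\|V_H-V^0\|\le\tau\sqrt n$, we have $\|f_i+\gamma v_i^0\|=o(1)$. Lemma~\ref{lem:vectors}(b) then gives $|u_b^\top f_i|\le t/4$ for every bundle $b$ of class $0$.

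We define a zero-one matrix $E_H$, with rows indexed by $[m]$ and columns by the triples of class $0$. For each $i$ and each of the $r$ directions of that class, choose one of the $L$ bundles $b$ with this direction, uniformly and independently. In row $i$, place any outcome of $\beta(u_b^\top f_i)$ on each chosen bundle $b$, and zeros elsewhere. By Corollary~\ref{cor:code}, $E_HW_0\approx-(\gamma I+S_H)V_H$. Set
\[
 D=(V_H-V^0)\Phi_0,\qquad B_H=E_H+S_HD,\qquad T_0=D^\top S_HD+\gamma^{-1}B_H^\top B_H.
\]
Then
\begin{equation}\label{eq:host}
 S_H(V_H-DW_0)=0,\qquad\gamma V_H+B_HW_0\approx0.
\end{equation}

By Chernoff's inequality, each bundle is chosen by at most $2n/L$ vertices, and any two distinct bundles are both chosen by $O(n/L^2+\ell)$ vertices. Also $\|T_0-\gamma^{-1}E_H^\top E_H\|=O(1/n)$, because $\|D\|\le\tau\sqrt n$. From \eqref{eq:sizes},
\[
 \frac{Mn}{L\gamma}=O\Bigl(\frac L{\ell^2}\Bigr),\qquad\frac{n/L^2+\ell}\gamma=O\Bigl(\frac1\ell\Bigr).
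\]
Hence $T_0$ is tame.

\smallskip
\noindent\emph{2. Edges between classes.}
Let $s\to s'$. We define a zero-one matrix $E_{ss'}$, with rows indexed by the vertices of class $s$ and columns by the triples of class $s'$. In row $i$ and on each bundle $b$, place an independent sample of $\beta(-\sqrt r\,u_b^\top v_i)$. Lemma~\ref{lem:vectors}(b) shows that this is allowed. Put $B_{ss'}=E_{ss'}-\frac12J$. Its mean is $-gV_s\Phi_{s'}$. Since $\sum_bu_bu_b^\top=LI$, Corollary~\ref{cor:code}, Lemma~\ref{lem:noise} and \eqref{eq:small} give
\begin{equation}\label{eq:arc}
 gV_s+B_{ss'}W_{s'}\approx0,\qquad\|B_{ss'}+gV_s\Phi_{s'}\|=o(g/\ell^2).
\end{equation}

Consider an entry of $B_{ss'}^\top B_{ss'}$ indexed by the $\mu$-th triple of $b$ and the $\mu'$-th triple of $b'$, where $b\ne b'$. It is a sum of $k$ independent bounded terms. By Lemma~\ref{lem:vectors}(c), its mean is
\[
 \frac{r\,w_\mu w_{\mu'}}{\|w\|^4}\,u_b^\top V_s^\top V_su_{b'}
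 =O\Bigl(\frac{\sqrt r\,ML\ell}{t^2}\Bigr)=O(g/\ell).
\]
By Hoeffding's inequality, all such entries are within $\ell\sqrt k=o(g/\ell)$ of their means. The diagonal blocks of $g^{-1}B_{ss'}^\top B_{ss'}$ have norm at most $Mk/g=3M^2\sqrt r=o(L/\ell^2)$. Thus
\[
 T_{s'}=g^{-1}\sum_{s:\,s\to s'}B_{ss'}^\top B_{ss'}\qquad(s'=1,2,3)
\]
is tame.

\smallskip
\noindent\emph{3. Edges inside a class.}
For each class $s$, we find a symmetric zero-one matrix $E_s$ on its triples, with zero diagonal blocks, such that $\Delta_s=E_s-T_s-\frac12J$ satisfies
\begin{equation}\label{eq:delta}
 \Delta_sW_s\approx0,\qquad\|\Delta_s\|=O(g/\ell^2).
\end{equation}

We first remove the diagonal blocks. Let $\Pi=W_s\Phi_s$ be the orthogonal projector onto $\range W_s$. Its blocks are $(u_b^\top u_{b'})ww^\top/(L\|w\|^2)$. They have norm at most $1/L$, and each block row has norm $L^{-1/2}$. So, for a symmetric block-diagonal matrix $\Omega$, every block of $(I-\Pi)\Omega(I-\Pi)-\Omega$ has norm at most $3\|\Omega\|/L$. The linear map sending $\Omega$ to the block-diagonal part of $(I-\Pi)\Omega(I-\Pi)$ is therefore within $3/L$ of the identity, and has an inverse of norm at most $2$.

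Choose $\Omega$ so that $R=(I-\Pi)\Omega(I-\Pi)$ has the same diagonal blocks as $T_s+\frac12J$. By tameness, $\|R\|\le\|\Omega\|=O(L/\ell^2)$. Moreover $RW_s=0$, and the entries of $R$ outside the diagonal blocks are $O(1/\ell^2)$. The matrix $\bar E=T_s+\frac12J-R$ thus has zero diagonal blocks, and its other entries lie in $[\frac14,\frac34]$.

Round the blocks of $\bar E$ above the diagonal independently by Lemma~\ref{lem:round}, and complete symmetrically to obtain $E_s$. The two bounds in that lemma give $(E_s-\bar E)W_s\approx0$. Lemma~\ref{lem:noise}, applied to the upper triangular part, gives $\|E_s-\bar E\|=O(M\sqrt k)$. Since $\Delta_s=E_s-\bar E-R$ and $L\le g$, we obtain \eqref{eq:delta} from \eqref{eq:small}.

\smallskip
\noindent\emph{4. The slack.}
Define a nonnegative quadratic form by
\begin{equation}\label{eq:form}
\begin{split}
 q(x)={}&(x_H-D\hat x_0)^\top S_H(x_H-D\hat x_0)+\frac1\gamma\|\gamma x_H+B_H\hat x_0\|^2\\
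 &+\frac1g\sum_{s\to s'}\|gx_s+B_{ss'}\hat x_{s'}\|^2+\frac12\Bigl(\sum_s\onevec^\top\hat x_s\Bigr)^2,
\end{split}
\end{equation}
and let $S$ be the symmetric matrix with
\[
 x^\top Sx=q(x)+\sum_s\hat x_s^\top\Delta_s\hat x_s.
\]
Expanding the squares gives the blocks of $S$:
\[
\begin{array}{ll}
 S_H+\gamma I&\text{within }H,\\
 E_HN&\text{between }H\text{ and class }0,\\
 0&\text{between }H\text{ and the other classes},\\
 E_{ss'}N&\text{between classes }s\to s',\\
 d_sgI+N^\top E_sN&\text{within class }s,
\end{array}
\]
where $d_0=3$ and $d_1=d_2=d_3=1$. Each column of $N$ has a single nonzero entry, so all off-diagonal entries of $S$ are zero or one. Hence $S$ is a slack of a graph $G$ on $[n]$ that induces $H$, and $\|S\|=O(n)$.

By \eqref{eq:host}, the first term of \eqref{eq:form} contributes nothing to $SV$. Each other term has matrix $\kappa\Lambda^\top\Lambda$, where $0<\kappa\le1$, $\|\Lambda\|=O(n)$ and $\|\Lambda V\|=O(n^{3/2}\eps)$, by \eqref{eq:host}, \eqref{eq:arc} and \eqref{eq:w}. Together with \eqref{eq:delta}, this gives $\|SV\|\le n^3\eps\le\delta^{16}$. Condition (i) of Lemma~\ref{lem:cert} holds.

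\smallskip
\noindent\emph{5. The spectral gap.}
We bound $S$ from below on the subspace $\Phi_1\hat x_1=0$, which has codimension $r$. Let $x$ lie in this subspace, and let $x'$ be its restriction to the new vertices. By \eqref{eq:arc} and \eqref{eq:form}, whenever $s\to s'$ we have
\[
 x_s=V_s\Phi_{s'}\hat x_{s'}+e_{ss'},\qquad\|e_{ss'}\|\le\eta:=\sqrt{q(x)/g}+\ell^{-2}\|x'\|.
\]
Applying $\Phi_sN$ and using \eqref{eq:phi} gives $\|\Phi_s\hat x_s-\Phi_{s'}\hat x_{s'}\|\le\eta\sqrt{3/(Lt)}$. Every other class is joined to class $1$ by an arc in one direction, so $\|\Phi_s\hat x_s\|\le\eta\sqrt{3/(Lt)}$ for all $s$. Every class also has an outgoing arc. Lemma~\ref{lem:vectors}(a) therefore gives
\[
 \|x'\|=O\bigl(\eta\sqrt{M/t}\bigr)=O(\eta\sqrt\ell).
\]
The second term of $\eta$ can be absorbed on the left, leaving
\begin{equation}\label{eq:gap}
 q(x)\ge c\,\frac g\ell\,\|x'\|^2.
\end{equation}
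Comparing with \eqref{eq:delta}, we get $x^\top Sx\ge\frac12q(x)$. Moreover $\|x'\|^2\le q(x)$ by \eqref{eq:gap}, and the second term of \eqref{eq:form} then gives $\|x_H\|\le n\sqrt{q(x)}$. Thus $\lambda_{r+1}(S)\ge1/(4n^2)\ge\delta$, which is condition (ii).

\smallskip
Condition (iii) is Lemma~\ref{lem:span}. By Lemma~\ref{lem:cert}, $G$ has a unique optimum $X$, of rank $r$, and
\[
 |X_{ij}-X^0_{ij}|\le\delta^3+2\tau\le n^{-a}\qquad(i,j\in[m]).
\]
Finally, $G$ is connected, since otherwise rotating the vectors of one component would produce a second optimum.
\end{proof}

\begin{remark}
The rank of $X$ is not due to tiny eigenvalues. We have $V^\top V\succeq\frac13W_0^\top W_0\succeq\frac13Lt\,I$, so every nonzero eigenvalue of $X$ exceeds $L$.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
Apply Theorem~\ref{thm:main} with $a=1$ and $r=\rbp(n)\le\sqrt{2n}$. By \eqref{eq:bp}, the given graph has an optimum of rank at most $r$.
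\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
Let $m$ be the largest even integer allowed by Theorem~\ref{thm:main} with $a=1$. Distinct graphs on $[m]$ have distinct extensions, and $\binom n2-\binom m2\le n(n-m)$. It is therefore enough to find $2^{\binom m2-O(m^{3/2}\log m)}$ graphs $H$ on $[m]$ with $\rho(H)=1$.

We plant a cut, in the manner of Boppana \cite{Bop87}. Fix $x\in\{\pm1\}^m$ with sum zero, put $\eta=m^{-1/2}\log m$, and include each edge $ij$ independently with probability $\frac12-\eta x_ix_j$. Write the adjacency matrix as $A=\frac12J-\eta xx^\top+Z$. With probability at least $1/2$, both $\|Z\|$ and $\|Zx\|_\infty$ are $O(\sqrt{m\log m})=o(\eta m)$. Then $y_i=-x_i(Ax)_i=(1+o(1))\eta m$, and the slack $A+\Diag(y)$ annihilates $x$ and is positive definite on $x^\perp$. So $xx^\top$ is an optimum. No single graph has probability above $(\frac12+\eta)^{\binom m2}$, which gives the required count.
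\end{proof}

\section{The lower bound}\label{sec:lower}

Two obstacles combine to give Theorem~\ref{thm:lower}. To describe a typical vector in $\R^r$, a vertex needs about $r/\log m$ neighbours. These neighbours are nearly orthogonal to it on average, so its edges are only about half cut. The objective would then gain by moving $[m]$ and its complement in opposite directions, unless the added vertices span enough edges to prevent this.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $v_1,\ldots,v_r$ be the standard basis of $\R^r$. For $r<i\le m$ put $v_i=\sigma_i/\sqrt r$, where the $\sigma_i$ are the rows of a uniformly random sign matrix $\sigma\in\{\pm1\}^{(m-r)\times r}$. Let $X^0$ be the Gram matrix of these vectors. We choose $\sigma$ with two properties, each of which has probability tending to one.

First, for every $U\subseteq[m]$,
\begin{equation}\label{eq:subset}
 \Bigl\|\sum_{i\in U}v_i\Bigr\|\le C\Bigl(\sqrt{|U|}+|U|\sqrt{\frac{\log m}r}\Bigr).
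\end{equation}
Indeed, the basis vectors contribute at most $\sqrt{|U|}$. By Hoeffding's inequality and a $\frac12$-net, a sum of $s$ of the random vectors has length above $2\lambda$ with probability at most $5^re^{-\lambda^2r/(2s)}$. A union bound over $s$ and over the at most $m^s$ sets of size $s$ gives \eqref{eq:subset}.

Second, put $k_*=\lfloor m/(20\log m)\rfloor$. We require that $\sigma$ is not of the form $\sign(BP)$, where $P$ is real and $B$ is a zero-one matrix with $k_*$ columns and at most $k_*r$ ones. There are at most $m^{2k_*r}$ such matrices $B$. Fewer than $m$ hyperplanes cut $\R^{k_*}$ into at most $m^{k_*}$ regions, so each $B$ allows at most $m^{k_*}$ choices for each column of $\sigma$. The number of excluded matrices is thus at most $m^{3k_*r}\le e^{3mr/20}=o(2^{(m-r)r})$.

Now let $G$ and $X$ be as in the theorem. We may assume $k\le k_*$, as otherwise the bound holds because $r\le2\sqrt m$. Let $S=A+\Diag(y)$ be an optimal slack. No vertex is isolated and $S\succeq0$, so every $y_i$ is positive. Since $[m]$ is independent, $SX=0$ gives
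\begin{equation}\label{eq:balance}
 y_iX_{il}=-\sum_{j>m}A_{ij}X_{jl}\qquad(i,l\in[m]).
\end{equation}
For $l\le r<i$, the entry $X_{il}$ is within $1/r$ of $\sigma_{il}/\sqrt r$, and so has sign $\sigma_{il}$. Let $e$ be the number of edges leaving $[m]$. By \eqref{eq:balance} and the second property of $\sigma$,
\begin{equation}\label{eq:edges}
 e>k_*r\ge kr.
\end{equation}

Let $u_1,\ldots,u_{m+k}$ be unit vectors with Gram matrix $X$. For $U\subseteq[m]$, the squared lengths of $\sum_{i\in U}u_i$ and $\sum_{i\in U}v_i$ differ by at most $|U|^2/r$. Hence the $u_i$ also satisfy \eqref{eq:subset}, with a larger constant. Put $Y=\sum_{i\le m}y_i$, and let $U_j$ be the set of neighbours of $j$ in $[m]$. Using \eqref{eq:balance} with $l=i$, then Cauchy--Schwarz and \eqref{eq:edges}, we find
\[
 Y=-\sum_{j>m}\Bigl\langle u_j,\sum_{i\in U_j}u_i\Bigr\rangle
 \le C\Bigl(\sqrt{ke}+e\sqrt{\frac{\log m}r}\Bigr)\le\vartheta e,
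\]
where $\vartheta=2C\sqrt{\log m/r}$. Since $r\ge\log^2m$, we have $\vartheta\le1/2$ for large $m$. The diagonal entries of $SX=0$ at the added vertices give $\sum_{j>m}y_j\le Y+k^2$.

Finally evaluate $S$ on the vector equal to $1/\vartheta$ on $[m]$ and to $-1$ elsewhere:
\[
 0\le\frac Y{\vartheta^2}-\frac{2e}\vartheta+Y+2k^2\le-\frac{3e}{4\vartheta}+2k^2.
\]
With \eqref{eq:edges}, this gives $k^2\ge3k_*r/(8\vartheta)\ge c^2m(r/\log m)^{3/2}$.
\end{proof}

\begin{remark}\label{rem:bipartite}
Some added vertices are needed even when the optimum is not prescribed. If $G$ is obtained by adding $k$ vertices to a bipartite graph $H$, then $\rho(G)\le k+1$. To see this, take an optimal representation and a unit vector $z$ orthogonal to the span of the $k$ new vectors, enlarging the space if necessary. For each vertex of $H$, replace its component orthogonal to that span by the multiple of $z$ of the same length, with sign given by its side of $H$. No inner product along an edge increases. Corollary~\ref{cor:any} therefore cannot hold with fewer than $\rbp(n)-1$ added vertices.
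\end{remark}

Can every graph on $n-n^{1/2+o(1)}$ vertices be extended to an $n$-vertex graph with $\rho(G)=\rbp(n)$? By Theorem~\ref{thm:lower}, such an extension could not preserve an arbitrary optimum of the original graph.

\end{document}
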